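# How Much Better? The Value of Partial Correspondence in Federated Hypergraph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that share hyperedges can disclose their correspondence in part, through hashed, bucketed, or noisy identifiers. We study what such disclosure is worth for node classification, for arbitrary mechanisms whose randomness is independent of the data. The answer is governed by *linkage rates*, the probabilities that two independent posterior completions agree on a given group of clients.

Our main result concerns conditionally independent hyperedges that span boundedly many clients and are individually weak, with constant total signal per node. If the linkage rates are stable under revealing a few hyperedges, the mechanism is equivalent to cutting hyperedges at random at the same rates. For every label prior, the two Bayes cross-entropy curves agree asymptotically in $L^1$ over the label rate. Every mechanism becomes stable once a vanishing fraction of hyperedges is revealed. In the same regime, a posterior built from link marginals attains the Bayes risk without completing the hypergraph. In the large-degree two-community block model with $K$ equal clients, a stable rate $q$ multiplies the signal-to-noise ratio by $q+(1-q)/K$. Finally, with no model for the hypergraph, we bound the gain from any such mechanism in terms of the success rate of a linkage attack.

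## 1 Introduction

In federated hypergraph learning, a hyperedge that spans several clients is stored as separate fragments. Yan et al. (2026) study the case in which the identifiers joining these fragments are withheld. They distinguish two losses. *Truncation* erases co-memberships, and *aliasing* leaves many global hypergraphs compatible with one release. They also show that auxiliary information helps a fitted predictor exactly when its label information $\mathcal I_{\rm add}$ exceeds the extra fitting error. Their decomposition leaves $\mathcal I_{\rm add}$ unevaluated.

Suppose two hospitals are willing to disclose something about their shared episodes. They could replace each identifier by a batch number common to ten episodes, which creates aliasing. They could instead keep one identifier in ten and erase the rest, which is truncation. Many other schemes are possible, and each induces its own distribution over matchings. *How much label information does a given scheme provide, and can a well-designed one provide more while exposing fewer links?*

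When single hyperedges carry weak signal, the two schemes above turn out to be worth the same. More generally, a stable scheme matters only through one number for each group of clients. We make four contributions, all for schemes that assign identifiers without looking at the data.

**First,** in the weak-signal model we compare every scheme with an explicit Gaussian experiment, with an error bound that is uniform over label priors (Theorem 1). It follows that stable aliasing is asymptotically equivalent to truncation, and that revealing a vanishing fraction of hyperedges makes any scheme stable (Theorem 2).

**Second,** we obtain the exact effective signal strength of the large-degree two-community block model under any stable scheme with a common linkage rate (Corollary 1).

**Third,** in the same weak-signal, stable regime, we give a predictor with vanishing fitting error that involves no matching problem (Theorem 3). We also compute the loss from committing to one completion in the block model (Proposition 1).

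**Fourth,** for arbitrary random hypergraphs we bound $\mathcal I_{\rm add}$, integrated over the label rate, in terms of the success rate of a linkage attack (Theorem 4).

## 2 Related Work

**Federated learning and latent correspondence.** Federated graph methods typically assume that cross-client identities are absent (Zhang et al., 2021) or available (Yao et al., 2023). Yan et al. (2026) give identification bounds when they are absent, and compute the variance of affine logits under uniform matchings. We consider the whole range between absent and available identities.

**Broken samples and record linkage.** For a uniformly random matching, Bai and Hsing (2005) and Jiao et al. (2025) determine when dependence between two tables is detectable. Wang and Hu (2026) study recovery of multiway matchings. Bi et al. (2026) estimate a density from independently shuffled batches. The closest result is due to Liu and Chen (2026). For fixed finite alphabets and masses bounded below, they show that a batch of size $b$ weights an interaction among $j$ tables by $b^{2-j}$, up to constants. Our rates reduce to these weights for batches. Under weak signals we obtain the exact leading order for general matching distributions, growing alphabets, and arbitrary high-dimensional priors.

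Weighting candidate links by their probabilities is classical in regression (Lahiri and Larsen, 2005). Brickell and Shmatikov (2008) found empirically that elaborate anonymization of tables gains little over trivial suppression. Theorem 2 proves a statement of this kind for correspondences.

**Channel universality.** With known correspondence, weak observations can be replaced by Gaussian ones (Krzakala et al., 2016; Deshpande et al., 2017). Those arguments use independence of the observations given the labels, which a latent matching destroys. We use interpolation (Guerra and Toninelli, 2002), pinning (Montanari, 2008), and the area theorem (Ashikhmin et al., 2004). The reweighting in Theorem 4 is related to the second-moment proof of the spread lemma (Mossel et al., 2022).

## 3 Learning under Partial Hyperedge Correspondence

### 3.1 Observation model

A random hypergraph has $n$ nodes with attributes $X$ and labels $y\in[C]^n$, distributed over $K$ clients. Its $m$ hyperedges fall into public strata of fixed sizes $m_h$. All hyperedges of a stratum meet the same set of at most $r$ clients. Local hyperedges form strata with one client.

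Stratum $h$ gives each of its clients a table with $m_h$ rows, so there are $N\le rm$ rows in all. A *correspondence* $\Pi$ partitions the rows into $m$ blocks, each containing one row from every table of one stratum.

A *mechanism* is any joint law of a correspondence $\Pi$ and side information $W$, with $(\Pi,W)$ independent of the hypergraph, attributes, and labels. The hyperedges of each stratum are assigned to its blocks by an independent uniform bijection. Row $i$ then holds a fragment $F_i$, which takes values in a finite set. The analyst observes
$$Y_{\rm M}=(X,F,W).$$
Every scheme that tags rows without inspecting their contents is a mechanism, and tags may be arbitrarily dependent across hyperedges. The anonymous release $Y_{\rm A}$ keeps only $X$ and the multiset of fragments in each table.

Let the training set $T$ contain each node independently with probability $\alpha$, and let $y_T$ denote this set with its labels. The Bayes cross-entropy under a release $Y$ is
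$$\mathcal R_Y(\alpha)=\frac1n\sum_vH(y_v\mid Y,y_{T\setminus v}).$$
It is nonincreasing in $\alpha$. The label information added by the mechanism is $\mathcal I_{\rm add}=\mathcal R_{Y_{\rm A}}-\mathcal R_{Y_{\rm M}}$. Logarithms are natural, $D$ is Kullback–Leibler divergence, and $\lesssim$ hides a constant depending only on $r$.

### 3.2 Linkage rates

The letter $A$ denotes a nonempty set of rows from distinct tables of one stratum. Its *pattern* $S(A)$ is the set of these tables, and $m_S$ is the size of the stratum containing pattern $S$. Call $A$ *linked* if it lies in a block of $\Pi$. Define
$$p(A)=\Pr(A\text{ linked}\mid W),\qquad q_S=\frac1{m_S}\sum_{A:\,S(A)=S}p(A)^2.\tag{1}$$
The *linkage rate* $q_S$ is the expected fraction of hyperedges whose fragments in $S$ are correctly joined by a sample from the law of $\Pi$ given $W$.

A *seed* is an independent uniform row together with its block. Let $p_L(A)$ be the link probability given $W$ and $L$ seeds. The effect of the seeds is measured by
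$$\Delta_L=\frac1m\,\mathbb E\sum_A\big[p_L(A)^2-p(A)^2\big]\ge0.\tag{2}$$

For example, suppose hyperedges are shuffled within buckets of size $b$. Then $q_S=b^{1-|S|}$. For $|S|\ge2$, a bucket with $j\ge1$ seeded hyperedges contributes at most $j+1$ to $\sum_{S(A)=S}p_L(A)^2$. Hence $\Delta_L\lesssim L/m$.

## 4 The Exact Value of Partial Correspondence

**Weak-signal model.** Let $\Theta$ be a latent variable with an arbitrary prior, and let $(X,y)$ be a function of $\Theta$. Given $\Theta$, the hyperedges are independent. The fragments of a hyperedge in stratum $h$ have joint density
$$1+\lambda g^h_\Theta,\qquad |g^h_\Theta|\le1,\quad 0<\lambda\le\tfrac12,\tag{3}$$
relative to a product law that does not depend on $\Theta$. This covers hypergraph block models and latent-position models with weak affinities.

Write $g^h_\theta=\sum_{S\ne\varnothing}g_{\theta,S}$ for the Hoeffding decomposition. Each $g_{\theta,S}$ depends only on the tables in $S$ and has mean zero in each of its variables. For two tables this is double centering. Norms and inner products are taken in $L^2$ of the product law. Define the Gaussian observation
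$$G_S=\lambda\sqrt{m_Sq_S}\;g_{\Theta,S}+\xi_S,\tag{4}$$
where the $\xi_S$ are independent standard normal vectors in these finite-dimensional spaces.

**Theorem 1 (Gaussian comparison).** *In the weak-signal model, for every mechanism, every integer $1\le L\le m$, and every function $U$ of $\Theta$,*
$$\big|I(U;F\mid X,W)-I(U;G\mid X,W)\big|\lesssim m\lambda^2\eta_L,\qquad \eta_L:=\sqrt{\Delta_L}+\lambda\sqrt{m/L}.$$

The total signal is of order at most $m\lambda^2$, so $\eta_L$ is an error relative to that scale. Apart from this error, the mechanism enters only through its linkage rates.

**Truncation at the same rates.** A *truncation* cuts each hyperedge independently, according to a random partition of its tables. It discloses the pieces, each marked with the partition that produced it. It discloses nothing further about which pieces belong together.

Every mechanism has a *matched truncation*. Given $W$, draw two independent posterior correspondences. In each stratum, take a uniform block of the first and split it along the blocks of the second. Use the law of this partition as the cutting law. By (1), a pattern $S$ then stays in one piece with probability $q_S$. Let $Y_{\rm tr}$ be the resulting release, with $W$ drawn only to set the cutting law.

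For limits we use the regime
$$n\to\infty,\qquad\lambda\to0,\qquad m\lambda^2\asymp n,\qquad r,\ C,\text{ and the number of strata fixed}.\tag{5}$$
A sequence of mechanisms is *stable* if $\eta_L\to0$ for some choice of $L=L_n$. Buckets of any size are stable, with $L=\lceil\lambda m\rceil$.

**Theorem 2 (Stable aliasing is equivalent to truncation).** *Consider the weak-signal model in regime (5), with any sequence of priors.*

1. *Every stable mechanism satisfies*
$$\boxed{\ \int_0^1\big|\mathcal R_{Y_{\rm M}}(\alpha)-\mathcal R_{Y_{\rm tr}}(\alpha)\big|\,d\alpha\longrightarrow0.\ }$$
2. *Every mechanism becomes stable when a suitable number $\ell=O(\sqrt\lambda\,m)$ of seeds is added to $W$.*

Seeds can only lower the Bayes risk. So in this regime no mechanism asymptotically beats truncation at the rates achieved by an attacker holding $o(m)$ seeds.

Stability cannot be dropped from the first statement. Let $\Pi$ be a uniform cyclic shift between two tables of size $m$. Its linkage rate is $1/m$, but its entropy is only $\log m$. When $\log m=o(n)$, its risk curve is therefore that of full disclosure. One seed reveals all of $\Pi$.

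**The federated block model.** Split $n$ nodes with independent uniform labels in $\{\pm1\}$ into $K$ equal sets $V_k$, and let there be no attributes. Draw $(1+o(1))dn/(2K^2)$ edges inside each client and $(1+o(1))dn/K^2$ edges between each pair of clients. Each edge independently chooses $(u,v)\in V_k\times V_l$ with probability proportional to $1+\lambda y_uy_v$.

**Corollary 1 (Effective signal strength).** *Fix $K$, and let $n,d\to\infty$ with $d\lambda^2\to\kappa\in(0,\infty)$. Suppose the mechanism is stable and all its two-table rates tend to $q$ in probability. Then $\mathcal R_{Y_{\rm M}}$ converges in $L^1[0,1]$ to the limiting risk of the centralized model ($K=1$) with signal strength*
$$\kappa_q=\kappa\Big(q+\frac{1-q}K\Big).$$

The limiting mutual information of the centralized model has its phase transition at $\kappa=1$ (Deshpande et al., 2017). Partial correspondence therefore moves the transition to $\kappa=K/(1+(K-1)q)$. Appendices A.2–A.5 prove the results of this section.

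## 5 Prediction without Completion

The exact posterior sums over all correspondences, and optimizing over multiway correspondences is NP-hard (Yan et al., 2026). Under weak signals and stability, the marginals $p(A)$ suffice. Write $g_{\theta,A}=g_{\theta,S(A)}$ and set
$$\sigma_\theta(F)=\lambda\sum_Ap(A)\,g_{\theta,A}(F_A),\qquad v_\theta=\lambda^2\sum_Ap(A)^2\|g_{\theta,A}\|^2.$$
The *soft posterior* reweights the law of $\Theta$ given $X$ by $\exp\{\sigma_\theta(F)-v_\theta/2\}$. It predicts $y_v$ by conditioning on $y_{T\setminus v}$. Let $\mathcal E(\alpha)\ge0$ be its cross-entropy minus $\mathcal R_{Y_{\rm M}}(\alpha)$.

**Theorem 3 (Fitting error of the soft posterior).** *In the weak-signal model, for every mechanism and $1\le L\le m$,*
$$\int_0^1\mathcal E(\alpha)\,d\alpha\lesssim\frac{m\lambda^2}n\,\eta_L.$$
*In particular, the integrated fitting error vanishes for stable mechanisms in regime (5).*

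This removes the matching problem once the marginals are known, as they are for buckets. Inference over the labels may still be computationally hard.

The natural alternative is to choose one completion and train on it. Its value can also be computed.

**Proposition 1 (Value of a single completion).** *In the block model and limit of Corollary 1, take any mechanism. Let a correspondence $\widehat\Pi$ be computed from $W$ and independent randomness. Suppose its fraction of correct blocks tends to $f$ in probability in every two-table stratum. A Bayes learner that receives only the completed graph has the limiting risk of Corollary 1 with $q=f^2$.*

For buckets of fixed size $b$, any such matching within buckets has $f=1/b$. Completion thus reduces the effective rate from $1/b$ to $1/b^2$.

## 6 Benefit Bounds for Arbitrary Hypergraphs

We now drop the weak-signal model and stability. The hypergraph, attributes, and labels may have any joint law. Fix $\alpha$, and let an attacker see the learner's data $Z=(Y_{\rm M},y_T)$. Define
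$$\bar q=\frac1N\sum_j\sum_{A\ni j,\,|A|=2}\mathbb E\big[\Pr(A\text{ linked}\mid Z)^2\big].$$
Define $\bar q_k^{\,+}$ in the same way with $|A|=k$, except that the attacker is also told the block of one uniformly chosen other row in the table of $j$. One-row tables are omitted from this sum.

List the hyperedges of each stratum in uniformly random order. Let $\Lambda\in[1,\infty]$ be the largest factor by which exchanging two fragments in one table can change the probability of this list given $(X,y)$. It is bounded in block models whose affinities are bounded above and below. Put $M=\min\{\Lambda,m\}$ and
$$\psi_k(x)=\int_0^1\min\{1,x\delta^{1-k}\}\,d\delta.$$
Then $\psi_2(x)=x\log(e/x)$ for $x\le1$, and $\psi_k(x)\le2x^{1/(k-1)}$ for $k\ge3$.

**Theorem 4 (Gain requires linkability).** *For every random labeled hypergraph with $r\ge2$ and every mechanism,*
$$\int_0^\alpha\mathcal I_{\rm add}(a)\,da\le16\,\frac Nn\,(2+\log M)\,\min\Big\{\psi_{2r-1}(\bar q),\ \sum_{k=2}^r\psi_k(\bar q_k^{\,+})\Big\}.$$

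For fixed $r$, bounded average degree, and bounded $\Lambda$, a constant gain over the anonymous release therefore lets the learner's own data link a constant fraction of rows. A simple model gives a converse.

**Proposition 2 (A lower bound for every mechanism).** *Let the hypergraph be a uniform perfect matching between two clients with $m$ nodes each and no attributes. Independently across edges, let the two labels on an edge be uniform signs with correlation $\lambda\in(0,1)$. Every mechanism with two-table rate $q$ satisfies*
$$\int_0^1\mathcal I_{\rm add}(a)\,da\ge\frac{\lambda^2\,\mathbb Eq}6-\frac{\log(m+1)}{2m}.$$

In this model, buckets of size $b\ge2$ have $q=1/b$ and $\bar q_2^{\,+}\le\Lambda/(b-1)$, with $\Lambda\le((1+\lambda)/(1-\lambda))^2$. The second bound of Theorem 4 is thus tight for $r=2$ up to its logarithm.

## 7 Conclusion

Under weak signals, stable aliasing and truncation at the same linkage rates have the same asymptotic value, and link marginals suffice to realize it. For arbitrary hypergraphs, the benefit of a mechanism is still bounded in terms of linkability. All results require identifiers that are independent of the data within each stratum, and they control cross-entropy integrated over the label rate. The exact value at bounded degree and the value of data-dependent identifiers remain open.

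# Appendix

## A Proofs

### A.1 Standard tools

**Area identity.** For any set function $f$,
$$\frac d{d\alpha}\mathbb Ef(T)=\sum_v\mathbb E[f(T\cup v)-f(T\setminus v)].\tag{6}$$
The chain rule for entropy then gives
$$n\int_0^\alpha\mathcal R_Y(a)\,da=H(y_T\mid Y,T).\tag{7}$$

**Change of measure.** The Donsker–Varadhan inequality states that
$$\mathbb E_P\varphi\le D(P\|Q)+\log\mathbb E_Qe^\varphi.\tag{8}$$

**Gaussian channels.** Let $u(\Theta)$ be a bounded vector and $G_\gamma=\sqrt\gamma\,u(\Theta)+\xi$, where $\xi$ is standard normal and independent of $(\Theta,Z)$. The I-MMSE formula (Guo et al., 2005), applied conditionally on $Z$, is equivalent to
$$\frac d{d\gamma}\,\mathbb E\,D\big(\mathrm{Law}(G_\gamma\mid Z)\,\|\,\mathrm{Law}\,\xi\big)=\tfrac12\,\mathbb E\big\|\mathbb E[u(\Theta)\mid Z,G_\gamma]\big\|^2.\tag{9}$$

Write $\Phi(k)=D(\mathrm{Law}\,G_1\|\mathrm{Law}\,\xi)$, where $k(\theta,\theta')=\langle u(\theta),u(\theta')\rangle$. Observe two such channels at strengths $t$ and $1-t$, and let $\Theta'_t$ be a posterior sample. Then (9) gives
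$$\Phi(k_1)-\Phi(k_0)=\tfrac12\int_0^1\mathbb E\,(k_1-k_0)(\Theta,\Theta'_t)\,dt.\tag{10}$$
Both $\Theta$ and $\Theta'_t$ have the prior law.

**Conventions.** In A.2, A.3, and A.6 we fix the value of $W$ and write $\eta$ for $\eta_L$ computed given that value. By Jensen's inequality, $\mathbb E\eta\le\eta_L$. Also $\eta\ge\lambda$. Constants in $O(\cdot)$ in those sections depend only on $r$.

Let $Q$ be the product reference law on all rows. We use the bounds
$$|g_{\theta,A}|\le2^r,\qquad\sum_{S\text{ in }h}\|g_{\theta,S}\|^2\le1,\qquad\sum_{A\ni i}p(A)\le2^{r-1},\qquad\sum_Ap(A)\le2^rm.$$
The last two hold for any conditional link probabilities. If $F$ is generated with strength $s\le\lambda$ in place of $\lambda$, bounding divergence by $\chi^2$ on each block gives
$$D(\mathrm{Law}(F\mid\Theta,\Pi)\|Q)\le ms^2.\tag{11}$$

### A.2 What the data reveal about the correspondence

**Lemma 1.** *Generate $F$ with any prior and any strength $s\le\lambda$, and let $p^*(A)=\Pr(A\text{ linked}\mid\Theta,F)$. Then*
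$$\mathbb E\sum_A(p^*(A)-p(A))^2\lesssim m\eta^2.$$

*Proof.* Put $V=(\Theta,F)$. Since $\Theta$ is independent of $\Pi$, (11) gives $I(V;\Pi)\le m\lambda^2$. Let $E_1,\dots,E_L$ be the seeds. By the chain rule, some $l<L$ satisfies
$$\frac1N\sum_iI(V;\text{block of }i\mid E_{\le l})=I(V;E_{l+1}\mid E_{\le l})\le\frac{m\lambda^2}L.$$

Let $\tilde p(A)=\Pr(A\text{ linked}\mid V,E_{\le l})$. Fix a row $i$ and a pattern containing its table. The events $\{A\text{ linked}\}$, for $A\ni i$ of this pattern, form a partition determined by the block of $i$. Pinsker's inequality, summed over rows and patterns, yields
$$\mathbb E\sum_A(\tilde p(A)-p_l(A))^2\le2^rNm\lambda^2/L.$$
By orthogonality of conditional expectations,
$$\mathbb E(p^*-p)^2\le\mathbb E\tilde p^2-p^2=\mathbb E(\tilde p-p_l)^2+\mathbb Ep_l^2-p^2$$
for each $A$. Use $\mathbb Ep_l^2\le\mathbb Ep_L^2$ and sum over $A$. ∎

### A.3 Proof of Theorem 1

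Fix any prior. For $t\in[0,1]$, generate $F$ with strength $s=\lambda\sqrt t$. Generate $G$ by (4) with its mean multiplied by $\sqrt{1-t}$. Let $\mathcal L$ be the density of $(F,G)$ relative to $Q\otimes\mathrm{Law}\,\xi$, and put
$$\phi(t)=\mathbb E\log\mathcal L(F,G).$$
This function is continuous on $[0,1]$ and differentiable inside, because the fragment spaces are finite and the means are bounded.

Write $\Xi=(\Theta,\Pi)$. Let $\Xi'=(\Theta',\Pi')$ be a conditionally independent copy given $(F,G)$.

**Lemma 2.** *With the Gaussian strength held fixed,*
$$\partial_s\phi=s\,\mathbb E\sum_{A\text{ linked in }\Pi\text{ and }\Pi'}\langle g_{\Theta,A},g_{\Theta',A}\rangle+O(sm\lambda).$$

*Proof.* Given $\Xi$, the density of $F$ is $\prod_{e\in\Pi}(1+sg_\Theta(F_e))$. Let $\tilde F^e$ be $F$ with the rows of block $e$ redrawn from $Q$. Differentiating one factor at a time, and using $\int\partial_s\mathcal L=0$, gives
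$$\partial_s\phi=\mathbb E\sum_{e\in\Pi}g_\Theta(\tilde F^e_e)\,\log\frac{\mathcal L(\tilde F^e,G)}{\mathcal L(F,G)}.$$
The denominator may be inserted because $g_\Theta(\tilde F_e^e)$ has mean zero given $(\Xi,F,G)$.

The ratio is the average over $\Xi'$, under the posterior given $(F,G)$, of
$$\prod_{e'\in\Pi':\,e'\cap e\ne\varnothing}\frac{1+sg_{\Theta'}(\tilde F^e_{e'})}{1+sg_{\Theta'}(F_{e'})}.$$
This product has at most $r$ factors, each in $[1/3,3]$. The logarithm of the ratio is therefore the posterior average of
$$s\sum_{e'}\big[g_{\Theta'}(\tilde F^e_{e'})-g_{\Theta'}(F_{e'})\big],$$
up to $O(s^2)$. The subtracted terms do not involve the redrawn rows, so they contribute zero. Hence
$$\partial_s\phi=s\,\mathbb E\sum_{e\in\Pi}\ \sum_{e'\in\Pi':\,e'\cap e\ne\varnothing}g_\Theta(\tilde F^e_e)\,g_{\Theta'}(\tilde F^e_{e'})+O(ms^2).$$

Expand both factors into components $g_{\Theta,A}$ and $g_{\Theta',A'}$, and integrate out the redrawn rows. A term survives only if $A'\cap e=A$. The terms with $A'=A$ give the stated main term.

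Each remaining term depends on $F_{A'\setminus e}$ and has mean zero under $Q$. Grouped by $e'$, these terms form a sum
$$B=\sum_{e'\in\Pi'}\varphi_{e'}(F_{e'}),$$
where the functions $\varphi_{e'}$ are determined by $(\Xi,\Xi')$, are $O(1)$, and are centered under $Q$. The blocks $e'$ are disjoint, so Hoeffding's lemma gives $\log\mathbb E_Qe^{\pm\lambda B}\lesssim m\lambda^2$.

It remains to compare the law of $F$ given $(\Xi,\Xi')$ with $Q$. By (11) and conditional independence of the two copies,
$$\mathbb E\,D(\mathrm{Law}(F\mid\Xi,\Xi')\|Q)\le ms^2+I(F;\Xi'\mid\Xi)\le ms^2+I(F,G;\Xi').$$
The last term equals $I(F,G;\Xi)$, which is at most $ms^2+m\lambda^2/2$. Applying (8) to $\pm\lambda B$ now gives $|\mathbb EB|\lesssim m\lambda$. ∎

Define
$$a_A=\mathbb E[\mathbf 1\{A\text{ linked}\}\,g_{\Theta,A}\mid F,G],\qquad b_A=p(A)\,\mathbb E[g_{\Theta,A}\mid F,G].$$
Since $ds/dt=\lambda^2/(2s)$, Lemma 2 with (1) and (9) gives
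$$\phi'(t)=\frac{\lambda^2}2\,\mathbb E\sum_A\big(\|a_A\|^2-\|b_A\|^2\big)+O(m\lambda^3).$$
Both $\sum_A\|a_A\|^2$ and $\sum_A\|b_A\|^2$ are at most $2^rm$. Given $\Theta$, the variable $G$ is independent of $(\Pi,F)$. Thus
$$a_A-b_A=\mathbb E[(p^*(A)-p(A))\,g_{\Theta,A}\mid F,G].$$
Jensen's inequality and Lemma 1 give $\mathbb E\sum_A\|a_A-b_A\|^2\lesssim m\eta^2$. By Cauchy–Schwarz, $|\phi'(t)|\lesssim m\lambda^2\eta$. Integration shows that, for every prior,
$$\big|D(\mathrm{Law}\,F\|Q)-\Phi(k_q)\big|\lesssim m\lambda^2\eta,\qquad k_q(\theta,\theta')=\lambda^2\sum_Sm_Sq_S\langle g_{\theta,S},g_{\theta',S}\rangle.\tag{12}$$

Finally,
$$I(U;F\mid X)=\mathbb E\,D(\mathrm{Law}(F\mid U,X)\|Q)-\mathbb E\,D(\mathrm{Law}(F\mid X)\|Q),$$
and the analogous identity holds for $G$. Apply (12) to the priors $\mathrm{Law}(\Theta\mid U,X)$ and $\mathrm{Law}(\Theta\mid X)$, then average over $W$. ∎

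### A.4 Proof of Theorem 2

**First statement.** The matched truncation is itself a mechanism. Its correspondence is uniform, and its side information consists of $W$ and the marked pieces.

Consider the $j\ge1$ hyperedges of a stratum that are cut by a given partition. Their pieces are matched uniformly. If $S$ lies in one part, they contribute $j$ to $\sum_{S(A)=S}p(A)^2$. If $S$ meets $a\ge2$ parts, they contribute $j^a\cdot j^{2-2a}\le1$. A binomial variance bound then shows that the rates of the truncation satisfy
$$\mathbb E|q^{\rm tr}_S-q_S|\lesssim m_S^{-1/2}.$$
After $L$ seeds, the same count applies to the unseeded hyperedges. Thus $\Delta_L=O(L/m)$, and the truncation is stable with $L=\lceil\lambda m\rceil$.

Apply Theorem 1 to both mechanisms with $U=y_T$, for each fixed $T$. By (10), the two Gaussian mutual informations differ by $O(\lambda^2\sqrt m)=o(n)$. Equation (7) then gives
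$$\sup_\alpha\Big|\int_0^\alpha(\mathcal R_{Y_{\rm M}}-\mathcal R_{Y_{\rm tr}})\Big|\to0.$$
Both curves are monotone with values in $[0,\log C]$. By Helly's theorem, every subsequence has a further subsequence along which both converge pointwise. The limits have the same primitive, so they agree almost everywhere. Bounded convergence proves the claim.

**Second statement.** Take $L=\lceil\lambda m\rceil$. The sequence $m^{-1}\mathbb E\sum_Ap_{jL}(A)^2$ is nondecreasing in $j$ and at most $2^r$. Some $j<\lceil\lambda^{-1/2}\rceil$ therefore has an increment of at most $2^r\sqrt\lambda$. After adding $\ell=jL=O(\sqrt\lambda\,m)$ seeds, we have $\eta_L\lesssim\lambda^{1/4}$. ∎

### A.5 Proof of Corollary 1

Let $\bar y_k$ be the mean label at client $k$. Relative to uniform endpoints, an edge has density $1+\lambda g$, where
$$g(u,v)=\frac{y_uy_v-\bar y_k\bar y_l}{1+\lambda\bar y_k\bar y_l}.$$
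Thus (3) holds for large $n$ with $4\lambda$ in place of $\lambda$. This rescaling does not change (4).

The top component of $g$ is within $O(|\bar y_k|+|\bar y_l|)$ of $y_uy_v$ in norm, and the other components are of that size. Moreover, $\mathbb E\bar y_k^2=K/n$.

Put $\omega_k=(K/n)\sum_{v\in V_k}y_vy'_v$ and $\omega=K^{-1}\sum_k\omega_k$. By (10), at a cost of $o(n)$ we may replace $k_q$ by
$$k^*=\frac{\kappa n}2\Big(q\,\omega^2+\frac{1-q}{K^2}\sum_k\omega_k^2\Big).$$
Since $\omega^2\le K^{-1}\sum_k\omega_k^2$,
$$\frac{\kappa_qn}2\,\omega^2\le k^*\le\sum_k\frac{\kappa_q(n/K)}2\,\omega_k^2.$$

Let $\Phi_\alpha$ be the average of $\Phi$ over the priors $\mathrm{Law}(y\mid y_T)$. Let $f_n=\Phi_\alpha(\kappa_qn\omega^2/2)$, with $\omega=n^{-1}\sum_vy_vy'_v$ for arbitrary $n$. These priors are products, so $\Phi_\alpha$ is additive over disjoint node sets. By (10) it is monotone in the kernel. Hence
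$$f_n\le\Phi_\alpha(k^*)\le Kf_{n/K}.$$
The same convexity inequality gives $f_{n_1+n_2}\le f_{n_1}+f_{n_2}$. By Fekete's lemma, $\Phi_\alpha(k^*)/n$ has a limit that depends only on $(\kappa_q,\alpha)$.

Theorem 1 and (7) give
$$\int_0^\alpha\mathcal R_{Y_{\rm M}}=\alpha\log2-\frac{\Phi_\alpha(k^*)-\Phi_0(k^*)}n+o(1).$$
The argument of A.4 yields $L^1$ convergence to a curve depending only on $\kappa_q$. The case $K=1$ identifies this curve. ∎

### A.6 Proof of Theorem 3

Condition on $X$. Let $P_\theta$ be the law of $F$ given $\Theta=\theta$. We need three estimates, uniformly in $\theta$.

**Divergence.** Applying (12) to a point-mass prior gives
$$D(P_\theta\|Q)=v_\theta/2+O(m\lambda^2\eta).$$

**Mean score.** Given $\Pi$, the mean of $g_{\theta,A}(F_A)$ is $\lambda\|g_{\theta,A}\|^2$ if $A$ is linked. Otherwise $A$ meets several blocks. The constant and linear terms in the density of $F_A$ then each omit a row of $A$, so the mean is $O(\lambda^2)$. Therefore
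$$\mathbb E_{P_\theta}\sigma_\theta=v_\theta+O(m\lambda^3).$$

**Normalizer.** For $u\in[0,1]$, let $Q_u\propto e^{u\sigma_\theta}Q$. Changing one row changes $\sigma_\theta$ by $O(\lambda)$. Let $\mathbb E_A$ denote integration of the rows in $A$ under $Q$. Given the other rows, the density of $F_A$ under $Q_u$ is
$$1+u(\sigma_\theta-\mathbb E_A\sigma_\theta)+O(\lambda^2).$$
It follows that
$$\mathbb E_{Q_u}g_{\theta,A}=u\lambda\sum_{A'\supseteq A}p(A')\,\mathbb E_{Q_u}\mathbb E_A[g_{\theta,A}\,g_{\theta,A'}]+O(\lambda^2).$$
For $A'\ne A$, the inner integral is centered in a row of $A'\setminus A$. That row has conditional density $1+O(\lambda)$, so the outer mean is $O(\lambda)$. Thus
$$\mathbb E_{Q_u}g_{\theta,A}=u\lambda p(A)\|g_{\theta,A}\|^2+O(\lambda^2).$$
Summing over $A$ gives $\mathbb E_{Q_u}\sigma_\theta=uv_\theta+O(m\lambda^3)$. Integrating over $u$ gives
$$\log\mathbb E_Qe^{\sigma_\theta}=v_\theta/2+O(m\lambda^3).$$

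**Conclusion.** Let $\mathcal Z(F)$ be the normalizer of the soft posterior, and let $P$ be the law of $F$. The expected divergence from the true posterior of $\Theta$ to the soft posterior equals
$$\mathbb E_\Theta\big[D(P_\Theta\|Q)-\mathbb E_{P_\Theta}\sigma_\Theta+v_\Theta/2\big]+\big[\mathbb E_P\log\mathcal Z-D(P\|Q)\big].$$
The first term is $O(m\lambda^2\eta)$ by the first two estimates. By (8) and the third estimate, the second term is at most $\log\mathbb E_Q\mathcal Z=O(m\lambda^3)$.

By (6) and the chain rule for divergence, $n\int_0^1\mathcal E$ is the expected divergence between the two posteriors of $y$. Data processing and averaging over $(X,W)$ complete the proof. ∎

### A.7 Proof of Proposition 1

Relabel the rows of every table uniformly, and disclose only the relabeled $\widehat\Pi$. This is a mechanism whose release is equivalent to the completed graph.

In a two-table stratum, identify the tables through $\widehat\Pi$. The true correspondence becomes a permutation whose law is invariant under conjugation. Its fraction of fixed points tends to $f$.

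Condition on $L=o(m)$ seeds, allowing $L=0$. They touch at most $2L$ indices, and the conditional law is invariant under relabeling the remaining $m'$ indices. The link probabilities form a doubly stochastic matrix with three kinds of entries.

- The untouched diagonal entries share one value, which tends to $f$ in mean.
- Off-diagonal entries with an untouched index are at most $1/(m'-1)$. Their squares sum to $O(1)$.
- The squares of the entries with both indices touched sum to at most $2L$.

The rate therefore tends to $f^2$ in mean, with or without seeds. Taking $L=\lceil\lambda m\rceil$ shows stability, and Corollary 1 applies. ∎

### A.8 Proof of Theorem 4

**Reduction to single rows.** Let $\mathsf U$ be the law of a uniform ordering of each table, given $Y_{\rm A}$. By (7) and the independence of $W$ from the data,
$$n\int_0^\alpha\mathcal I_{\rm add}=I(y_T;F\mid Y_{\rm A},W,T)\le\mathcal J:=\mathbb E\,D\big(\mathrm{Law}(F\mid Y_{\rm A},y_T,W)\|\mathsf U\big).$$

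Let $\Omega$ omit each row independently with probability $\delta$, and put $\mathcal F=(\Omega,Y_{\rm A},y_T,W,F_\Omega)$. For a row $i\notin\Omega$ of table $c$, let $a_i=\mathrm{Law}(F_i\mid\mathcal F)$. The corresponding law under $\mathsf U$ is the empirical law of the unplaced fragments,
$$\bar a_c=\frac1{|c\setminus\Omega|}\sum_{j\in c\setminus\Omega}a_j.$$
The chain rule and (6) give
$$\mathcal J=\int_0^1\frac1\delta\,\mathbb E\sum_c\sum_{i\in c\setminus\Omega}D(a_i\|\bar a_c)\,d\delta.$$

Clearly $a_i\le m\bar a_c$. The bound defining $\Lambda$ survives averaging over $\Pi$ and the hidden labels. It also survives conditioning on events invariant under the exchange. Hence $a_i\le\Lambda a_j$, and so $a_i\le M\bar a_c$.

Write $d^2(a,b)=\sum_x(\sqrt{a(x)}-\sqrt{b(x)})^2$. For probability laws with $a\le Mb$, we have $D(a\|b)\le(2+\log M)\,d^2(a,b)$ (Birgé and Massart, 1998). Therefore
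$$\mathcal J\le(2+\log M)\int_0^1\Gamma(\delta)\,d\delta,\qquad\Gamma(\delta):=\frac1\delta\,\mathbb E\sum_c\sum_{i\in c\setminus\Omega}d^2(a_i,\bar a_c)\le2N.\tag{13}$$

**Exchanging two hidden hyperedges.** Let $J_i$ be the block of $i$ with $i$ removed. For distinct rows $i,j$ of table $c$, put
$$\zeta_i=\delta^{-|J_i|}\,\mathbf 1\{J_i\cap\Omega=\varnothing\},\qquad w_{ij}=\mathbb E[\zeta_i\zeta_j\mid Z,\Omega].$$
If both blocks avoid $\Omega$, exchanging their hyperedges preserves the joint law and leaves $\mathcal F$ unchanged. Thus, on $\{i,j\notin\Omega\}$,
$$\mathbb E[w_{ij}\mathbf 1\{F_i=x\}\mid\mathcal F]=\mathbb E[w_{ij}\mathbf 1\{F_j=x\}\mid\mathcal F].$$
By Cauchy–Schwarz, this common measure is within $\mathbb E[(\sqrt{w_{ij}}-1)^2\mid\mathcal F]$ of both $a_i$ and $a_j$ in $d^2$. Hence
$$d^2(a_i,a_j)\le4\,\mathbb E[(\sqrt{w_{ij}}-1)^2\mid\mathcal F].$$

The variable $w_{ij}$ is independent of $\Omega\cap c$. By symmetry,
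$$\mathbb E\,\frac{\mathbf 1\{i,j\notin\Omega\}}{|c\setminus\Omega|}\le\frac\delta{|c|-1}.$$
Convexity of $d^2$ now gives
$$\Gamma(\delta)\le4\sum_{c:\,|c|\ge2}\frac1{|c|-1}\sum_{i\ne j\in c}\mathbb E(\sqrt{w_{ij}}-1)^2.\tag{14}$$

**First bound.** Let primes refer to a conditionally independent copy of $\Pi$ given $Z$. Put $\nu=|(J_i\cup J_j)\cap(J'_i\cup J'_j)|$, which is at most $2r-2$. Then $\mathbb Ew_{ij}=1$ and $\mathbb Ew_{ij}^2=\mathbb E\delta^{-\nu}$, so
$$\mathbb E(\sqrt{w_{ij}}-1)^2\le\mathbb E\delta^{-\nu}-1\le\delta^{2-2r}\,\mathbb E\nu.$$
With $\pi_i(l)=\Pr(l\in J_i\mid Z)$, we have
$$\mathbb E\nu=\mathbb E\|\pi_i+\pi_j\|_2^2\le2\mathbb E\|\pi_i\|_2^2+2\mathbb E\|\pi_j\|_2^2.$$
Equation (14) yields $\Gamma(\delta)\le16N\delta^{2-2r}\bar q$.

**Second bound.** Let $w_i=\mathbb E[\zeta_i\mid Z,\Omega]$ and $w_{j|i}=\mathbb E[\zeta_j\mid Z,\Omega,J_i]$. Since $w_{ij}=\mathbb E[\zeta_iw_{j|i}\mid Z,\Omega]$, Cauchy–Schwarz gives
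$$\mathbb E(\sqrt{w_{ij}}-\sqrt{w_i})^2\le\mathbb E\big[\zeta_i(\sqrt{w_{j|i}}-1)^2\big]=\mathbb E(\sqrt{w_{j|i}}-1)^2.$$
The equality holds because, given $(Z,J_i)$, the variable $w_{j|i}$ depends only on $\Omega\setminus J_i$. Thus
$$\mathbb E(\sqrt{w_{ij}}-1)^2\le2\mathbb E(w_i-1)^2+2\mathbb E(w_{j|i}-1)^2.$$

Write $\zeta_j=\prod_{l\in J_j}(1+\chi_l)$, where $\chi_l=\delta^{-1}\mathbf 1\{l\notin\Omega\}-1$. These variables are independent and centered, with variance at most $1/\delta$. Orthogonality gives
$$\mathbb E(w_{j|i}-1)^2\le\sum_{A\ni j,\,|A|\ge2}\delta^{1-|A|}\,\mathbb E\big[\Pr(A\text{ linked}\mid Z,J_i)^2\big].$$
By Jensen's inequality, $\mathbb E(w_i-1)^2\le\mathbb E(w_{i|j}-1)^2$. Equation (14) therefore yields
$$\Gamma(\delta)\le16N\sum_{k=2}^r\delta^{1-k}\bar q_k^{\,+}.$$
Combining each of the two bounds with (13) proves the theorem. ∎

### A.9 Proof of Proposition 2

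The anonymous release is constant in this model. The label vectors of the two clients are each uniform, and they interact only through their counts of positive labels. Hence
$$H(y)\ge2m\log2-\log(m+1).$$

Let $a,b\in\{\pm1\}^m$ list the labels in row order, and regard $p$ as a doubly stochastic matrix. Its singular values $\varsigma_l$ are at most one, and $\sum_l\varsigma_l^2=mq$. Given $W$, the mean of $a^\top pb$ is $\lambda mq$.

Now take independent uniform signs. Using $\cosh x\le e^{x^2/2}$ twice, replace them by standard Gaussians to obtain
$$\log\mathbb E\,e^{\lambda a^\top pb/2}\le-\tfrac12\sum_l\log(1-\lambda^2\varsigma_l^2/4)\le\lambda^2mq/6.$$
By (8), the law of $(a,b)$ given $W$ has divergence at least $\lambda^2mq/3$ from the uniform law. Consequently
$$H(y\mid F,W)\le H(a,b\mid W)\le2m\log2-\lambda^2m\,\mathbb Eq/3.$$
Subtract this from the bound on $H(y)$, and apply (7) with $n=2m$ and $\alpha=1$. ∎
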